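\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\title{On Side Information That Keeps Optimal Representations Binary
in the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Chen proved that the information bottleneck with a binary source $X$ always has a binary optimal representation. We ask which side information $Z$ can be given to the decoder without destroying this property, for all priors, all rates, and all targets that are conditionally independent of $Z$ given $X$. The answer is a total positivity condition: the property survives if and only if the normalized minimum mean-square error of $X$ given $Z$, as a function of the prior log-odds, is a P\'olya frequency function of order three. Gaussian side information meets this condition at every signal-to-noise ratio. So does any side information whose likelihood ratios differ by a factor of at most $\varphi^4$, where $\varphi$ is the golden ratio. This constant is sharp: a binary symmetric channel with crossover probability $\delta\in(0,1/2]$ qualifies exactly when $\delta\geq(5-\sqrt5)/10$. Whenever the condition fails, some prior and some target with at most three letters force a third symbol at all small rates.
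\end{abstract}

\section{Introduction}
\label{sec:intro}

In the information bottleneck (IB) \cite{tishby}, an encoder describes a source $X$ by a representation $U$, which is judged by what it reveals about a target $Y$. If the decoder already holds an observation $Z$, then both the cost and the value of $U$ are measured conditionally on $Z$, and the tradeoff becomes
\begin{equation}
\label{eq:F}
F(R)=\max\big\{I(U;Y|Z):\ U\leftrightarrow X\leftrightarrow (Y,Z),\ I(U;X|Z)\leq R\big\}.
\end{equation}
This is the Wyner--Ziv problem \cite{wz76} for a remote source under logarithmic loss. It also gives the optimal exponent for testing against conditional independence \cite{rahman}. A constant $Z$ gives the ordinary IB.

For the ordinary IB, the worst-case size of $\mathcal U$ is known. The bound $|\mathcal X|+1$ is due to Witsenhausen and Wyner \cite{ww}, and Benger, Asoodeh and Chen \cite{benger} showed that it cannot be lowered when $|\mathcal X|\geq3$. For a uniform bit and a symmetric channel, two symbols suffice by Mrs.\ Gerber's Lemma \cite{wz73} and its extension by Chayat and Shamai \cite{chayat}. Tang and Chen \cite{tangchen} removed both symmetry assumptions. Their proof rests on the fact that a certain ratio $r$ of second derivatives is a concave function of the prior.

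With side information, three symbols always suffice for a binary source, and under Hamming distortion the Wyner--Ziv solution does use time-sharing \cite{wz76}. The tradeoff \eqref{eq:F} also appears, in other coordinates, in rate-limited secret-key generation \cite{cn}. There Chou and Bloch \cite[Proposition~5.2(b)]{chou} stated the bound $|\mathcal U|\leq|\mathcal X|$ for all degraded sources. We will see that this bound can fail for a binary source.

This leads us to ask for which channels $P_{Z|X}$ the theorem of Tang and Chen remains true. To our knowledge, the question has not been considered before. We answer it when $Y$ and $Z$ are conditionally independent observations of the bit $X$:
\begin{itemize}[leftmargin=*]
\item A binary $U$ is optimal for every prior, target and rate if and only if one explicit function attached to $P_{Z|X}$ is a P\'olya frequency function of order three (Theorem~\ref{thm:main}). The theorem of \cite{tangchen} is the case where this function is the hyperbolic secant.
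\item The condition holds for Gaussian side information of any strength, and for all side information below a sharp threshold given by the golden ratio (Theorem~\ref{thm:examples}).
\end{itemize}
Without conditional independence the answer is simpler: only erasure-type side information qualifies (Proposition~\ref{prop:dependent}).

For sufficiency, we find a change of variable, determined by $P_{Z|X}$ alone, in which $r$ is concave for all targets at once. The argument of \cite{tangchen} then applies. For necessity, we show that two separated peaks of $r$ of nearly equal height produce, at some prior, a linear segment of $F$ at the origin, as in \cite{benger}. Applying this to very weak targets yields the P\'olya condition.

Section~\ref{sec:setup} gives the notation and the theorems, and Section~\ref{sec:prelim} the tools. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:examples}. Section~\ref{sec:discussion} treats dependent targets and draws some consequences.

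\section{Problem Setup and Main Results}
\label{sec:setup}

Logarithms are natural. The alphabet of $U$ is finite, while those of $Y$ and $Z$ are arbitrary.

\begin{itemize}
\item The source is $X\in\{0,1\}$ with $P(X=1)=p\in(0,1)$. A variable prior $q\in(0,1)$ is identified with its log-odds $\theta=\log\frac{q}{1-q}$, and we read functions of one as functions of the other.

\item The channels are $V=P_{Z|X}$ and $W=P_{Y|X}$. Except in Proposition~\ref{prop:dependent}, we assume $Y\leftrightarrow X\leftrightarrow Z$, and we write $V\otimes W$ for the channel from $X$ to $(Z,Y)$.

\item Let $v_0,v_1$ be densities of the two rows of $V$ with respect to a measure $\nu$. Let $B_V$ be the image of the measure $\sqrt{v_0v_1}\,d\nu$ under the log-likelihood ratio $\ell=\log(v_1/v_0)$. Outputs that reveal $X$ do not contribute to $B_V$. As with the log-likelihood densities of coding theory \cite{ru}, we have
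\[
\int e^{\pm\ell/2}\,B_V(d\ell)\leq1,\qquad B_{V\otimes W}=B_V*B_W .
\]
We assume that $Z$ does not determine $X$, that is, $B_V\neq0$.

\item Let $\sigma(\theta)=\frac12\sech(\theta/2)=\sqrt{q(1-q)}$. The normalized minimum mean-square error of $V$ under the prior $q$ is
\begin{equation}
\label{eq:m}
m_V(\theta)=\frac{\E[\Var(X|Z)]}{\sqrt{q(1-q)}}
=\int\frac{\sqrt{q(1-q)}\,v_0v_1}{(1-q)v_0+qv_1}\,d\nu
=\int\sigma(\theta+\ell)\,B_V(d\ell).
\end{equation}
We write $m=m_V$ and, with derivatives taken in $\theta$,
\[
a=-m'/m,\qquad b=m''/m .
\]

\item A function $f:\R\to\R$ is a \emph{P\'olya frequency function of order three} ($\mathrm{PF}_3$) if
\[
\det[f(x_i-y_j)]_{i,j=1}^n\geq0
\]
whenever $n\leq3$, $x_1<\dots<x_n$ and $y_1<\dots<y_n$.
\end{itemize}

Call $V$ \emph{binary-preserving} if, for every $p$, every $W$ and every $R\geq0$, some $U$ with $|\mathcal U|\leq2$ is optimal in \eqref{eq:F}. Say that a joint law \emph{needs three symbols at small rates} if there is $R_0>0$ such that no $U$ with $|\mathcal U|\leq2$ is optimal at any $R\in(0,R_0)$.

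\begin{theorem}
\label{thm:main}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V$ is binary-preserving.
\item $a$ is strictly increasing, and $b=\Phi(a)$ for a convex function $\Phi$.
\item $m_V$ is $\mathrm{PF}_3$.
\end{enumerate}
If they fail, then for some $p$ and some $W$ with $|\mathcal Y|\leq3$, three symbols are needed at small rates.
\end{theorem}

For constant $Z$ we have $m=\sigma$, $a=q-\frac12$ and $b=2a^2-\frac14$, so we recover the theorem of \cite{tangchen}. The next result evaluates the condition. Let $\varphi=(1+\sqrt5)/2$, and call $|1-2\delta|$ the \emph{correlation} of a binary symmetric channel (BSC) with crossover probability $\delta$.

\begin{theorem}
\label{thm:examples}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the finite log-likelihood ratios of $V$ lie in an interval of length $4\log\varphi$, then $V$ is binary-preserving.
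\item Let $G$ be the channel with output $\sqrt{s}\,(2X-1)+N$, where $s>0$ and $N\sim\mathcal N(0,1)$. Then $G$ is binary-preserving, and so is $V\otimes G$ for every binary-preserving $V$.
\item Let $V$ and $W$ be BSCs with correlations $\rho_Z,\rho_Y\in(0,1)$. If
\begin{equation}
\label{eq:bsc}
1-5\rho_Z^2+\rho_Y^2\rho_Z^2\,(3+\rho_Z^2)\geq0,
\end{equation}
then a binary $U$ is optimal for all $p$ and $R$. Otherwise, three symbols are needed at small rates when $p=1/2$.
\end{enumerate}
In particular, a BSC with correlation $\rho_Z<1$ is binary-preserving if and only if $\rho_Z\leq1/\sqrt5$, and the constant in \textup{(a)} cannot be increased.
\end{theorem}

\section{Preliminaries}
\label{sec:prelim}

\begin{lemma}[{Fenchel--Eggleston \cite[Appendix~A]{egk}}]
\label{lem:fe}
Every point in the convex hull of a connected compact subset of $\R^n$ is a convex combination of at most $n$ points of that subset.
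\end{lemma}

\begin{lemma}[{Separation \cite[Section~2.5]{boyd}}]
\label{lem:sep}
For disjoint nonempty convex sets $K,S\subset\R^n$, some $c\neq0$ satisfies $c\cdot z\geq c\cdot z'$ for all $z\in K$ and $z'\in S$.
\end{lemma}

\begin{lemma}[{Convolution \cite[Chapter~7]{karlin}}]
\label{lem:pf}
Gaussian densities are $\mathrm{PF}_3$, and the convolution of two bounded integrable $\mathrm{PF}_3$ functions is $\mathrm{PF}_3$.
\end{lemma}

\begin{lemma}
\label{lem:m}
The function $m$ is positive, bounded, integrable and real analytic, and $|m^{(j)}|\leq C_jm$ for constants $C_j$. Moreover, $|a|<\frac12$ and $a(\theta)\to\pm\frac12$ as $\theta\to\pm\infty$.
\end{lemma}

\begin{proof}
The measure $B_V$ is finite and nonzero. The function $\sigma$ is positive and integrable on $\R$, and it is bounded and holomorphic for $|\mathrm{Im}\,\theta|<\pi/2$. Each $\sigma^{(j)}/\sigma$ is a polynomial in $\tanh(\theta/2)$. With \eqref{eq:m}, these facts give the first sentence. Next,
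\[
2a(\theta)=\frac{\int\tanh\big(\frac{\theta+\ell}{2}\big)\,e^{|\theta|/2}\sigma(\theta+\ell)\,B_V(d\ell)}
{\int e^{|\theta|/2}\sigma(\theta+\ell)\,B_V(d\ell)} ,
\]
so $|a|<\frac12$. The weight $e^{|\theta|/2}\sigma(\theta+\ell)$ is at most $e^{|\ell|/2}$ and tends to $e^{\mp\ell/2}$ as $\theta\to\pm\infty$. Dominated convergence gives the limits.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Step 1: Reduction to a Curvature Ratio}

Let $h(q)=H(X|Z)$ and $g(q)=I(X;Y|Z)=H(X|Z)-H(X|Y,Z)$, both computed under the prior $q\in[0,1]$. For a representation $U$, let $q_u=P(X=1|U=u)$; symbols of probability zero are discarded. The Markov condition gives
\begin{equation}
\label{eq:post}
I(U;X|Z)=h(p)-\E h(q_U),\qquad I(U;Y|Z)=g(p)-\E g(q_U).
\end{equation}
The possible laws of $q_U$ are exactly the finitely supported laws on $[0,1]$ with mean $p$. Symbols with equal posteriors can be merged without changing \eqref{eq:post}.

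With $f=(1-q)v_0+qv_1$, we have
\[
h(q)=-\int\Big[(1-q)v_0\log\frac{(1-q)v_0}{f}+qv_1\log\frac{qv_1}{f}\Big]d\nu .
\]
The second derivative of the bracket in $q$ is
\[
\frac{v_0}{1-q}+\frac{v_1}{q}-\frac{(v_1-v_0)^2}{f}=\frac{v_0v_1}{q(1-q)f}.
\]
The bracket is bounded by a multiple of $v_0+v_1$, and so are its first two derivatives on compact subsets of $(0,1)$. Hence $h$ is continuous on $[0,1]$, and
\[
h''(q)=-\frac{m(\theta)}{(q(1-q))^{3/2}}<0 .
\]
The same computation applies to the channel $V'=P_{YZ|X}$. Thus $h$ and $g$ are continuous on $[0,1]$ and analytic on $(0,1)$, and
\begin{equation}
\label{eq:r0}
r:=\frac{g''}{h''}=1-\frac{m_{V'}}{m}.
\end{equation}
Since $I(U;Y|Z)\geq0$, \eqref{eq:post} shows that $g$ is concave. So $0\leq r\leq1$.

Let $K$ be the convex hull of the curve $\{(q,h(q),g(q)):0\leq q\leq1\}$. It is compact, so the maximum in \eqref{eq:F} exists. By Lemma~\ref{lem:fe}, three symbols always suffice.

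Conditional independence has not been used so far. It gives $B_{V'}=B_V*B_W$, and hence
\begin{equation}
\label{eq:r}
r(\theta)=1-\int k_\ell(\theta)\,B_W(d\ell),\qquad k_\ell(\theta):=\frac{m(\theta+\ell)}{m(\theta)} .
\end{equation}
By Lemma~\ref{lem:m}, $|m'''(\theta+t)|\leq C_3e^{|t|/2}m(\theta)$. Taylor's formula therefore gives, as $\varepsilon\to0$,
\begin{equation}
\label{eq:taylor}
k_{\pm\varepsilon}=1\mp\varepsilon a+\tfrac12\varepsilon^2b+O(\varepsilon^3)\quad\text{uniformly on }\R .
\end{equation}

\subsection{Step 2: A Change of Variable}

The aim of this step is to make $r$ concave and to prove (ii)$\Leftrightarrow$(iii). Differential criteria for total positivity are classical; see \cite{karlin}, and \cite{weinberger} for order three. We give a direct proof of the form that we need.

\begin{lemma}
\label{lem:convex}
Condition \textup{(ii)} holds if and only if
\begin{equation}
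\label{eq:hankel}
mm''-(m')^2<0\quad\text{and}\quad\det\big[m^{(i+j)}\big]_{i,j=0}^2\leq0\qquad\text{on }\R .
\end{equation}
In that case, every $k_\ell$ is a convex function of $a$, decreasing for $\ell>0$ and increasing for $\ell<0$.
\end{lemma}

\begin{proof}
Let $\kappa=a'=a^2-b$. The first inequality in \eqref{eq:hankel} says that $\kappa>0$. Under (ii), $a$ solves the equation $a'=a^2-\Phi(a)$, whose right side is locally Lipschitz on $(-\frac12,\frac12)$. If $\kappa$ vanished at a point, uniqueness of solutions would make $a$ constant. So (ii) also implies $\kappa>0$.

Whenever $\kappa>0$, we can write $b=\Phi(a)$ with $\Phi$ smooth. The determinant in \eqref{eq:hankel} is the Wronskian of $(m,-ma,mb)$, which equals
\[
-m^3(a'b''-a''b')=-m^3\kappa^3\,\Phi''(a).
\]
This proves the equivalence.

Now write $a_\ell=a(\theta+\ell)$ and $\kappa_\ell=\kappa(\theta+\ell)$. Then $k_\ell'=(a-a_\ell)k_\ell$, which gives the monotonicity. Differentiating again,
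\[
\frac{d^2k_\ell}{da^2}=\frac{k_\ell}{\kappa^2}\Big[(a-a_\ell)^2+\kappa-\kappa_\ell-(a-a_\ell)\frac{\kappa'}{\kappa}\Big].
\]
Substitute $\kappa=a^2-\Phi(a)$, $\kappa_\ell=a_\ell^2-\Phi(a_\ell)$ and $\kappa'/\kappa=2a-\Phi'(a)$. The terms without $\Phi$ cancel, and convexity of $\Phi$ gives
\[
\frac{d^2k_\ell}{da^2}=\frac{k_\ell}{\kappa^2}\Big[\Phi(a_\ell)-\Phi(a)-\Phi'(a)(a_\ell-a)\Big]\geq0 . \qedhere
\]
\end{proof}

\paragraph{(ii) implies (iii).} Translate all $x_i$ and $y_j$ so that $y_2=0$, and divide row $i$ of $[m(x_i-y_j)]$ by $m(x_i)$. For $n=2$ the rows are $(k_{-y_1}(x_i),1)$, and the determinant is nonnegative because $k_{-y_1}$ decreases.

For $n=3$ the rows are $(k_{-y_1}(x_i),1,k_{-y_3}(x_i))$. For $i=1,2$, let $\Delta_i=a(x_{i+1})-a(x_i)>0$. Let $-d_i$ and $e_i$ be the difference quotients of $k_{-y_1}$ and $k_{-y_3}$ with respect to $a$ between $x_i$ and $x_{i+1}$. Lemma~\ref{lem:convex} gives $d_1\geq d_2\geq0$ and $e_2\geq e_1\geq0$. The determinant equals $\Delta_1\Delta_2(d_1e_2-d_2e_1)\geq0$.

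\paragraph{(iii) implies (ii).} The choice $(y_1,y_2)=(0,\varepsilon)$ shows that $k_{-\varepsilon}$ is nondecreasing. By \eqref{eq:taylor}, so is $a$. Being analytic and nonconstant, $a$ is strictly increasing. For $(y_1,y_2,y_3)=(-\varepsilon,0,\varepsilon)$, \eqref{eq:taylor} and column operations give
\[
0\leq\det\big[k_\varepsilon(x_i),\,1,\,k_{-\varepsilon}(x_i)\big]
=\varepsilon^3\det\big[1,\,a(x_i),\,b(x_i)\big]+O(\varepsilon^4).
\]
So the last determinant is nonnegative for all $x_1<x_2<x_3$, which means that $b$ is convex in $a$.

\subsection{Step 3: Two Symbols Suffice}

The next lemma is the argument of Tang and Chen \cite{tangchen}, with analyticity replacing their polynomial identity. It holds for any $P_{YZ|X}$.

\begin{lemma}
\label{lem:two}
If all superlevel sets of $r$ are intervals, then a binary $U$ is optimal for every $p$ and $R$.
\end{lemma}

\begin{proof}
Let $U$ be optimal, with point $z^*=(p,s^*,t^*)=(p,\E h(q_U),\E g(q_U))\in K$. By optimality, $K$ is disjoint from $S=\{(p,s^*,t):t<t^*\}$. Take $c=(c_0,c_1,c_2)$ from Lemma~\ref{lem:sep}. Letting $t\to-\infty$ shows $c_2\geq0$, and letting $t\uparrow t^*$ shows that $z^*$ minimizes $c\cdot z$ on $K$. Hence each $q_u$ minimizes
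\[
\psi(q)=c_0q+c_1h(q)+c_2g(q)
\]
on $[0,1]$. If $\psi$ has at most two minimizers, merging symbols finishes the proof.

Suppose that $q_1<q_2<q_3$ are minimizers. The set $\{\psi''<0\}=\{c_1+c_2r>0\}$ is an interval that does not contain $q_2$. So $\psi$ is convex on $[q_1,q_2]$ or on $[q_2,q_3]$, and hence constant there. By analyticity, $\psi$ is constant on $[0,1]$. Since $h''<0$ and $c\neq0$, this forces $c_2>0$. Every representation with $\E h(q_U)=s^*$ then has $\E g(q_U)=t^*$, and is optimal. Finally, let $P_{U|X}$ be a BSC. As its crossover probability runs from $0$ to $1/2$, $\E h(q_U)$ moves continuously from $0$ to $h(p)$, so it takes the value $s^*$.
\end{proof}

Under (ii), formula \eqref{eq:r} and Lemma~\ref{lem:convex} show that $r$ is concave in $a$ for every $W$. Since $a$ increases with $q$, the superlevel sets of $r$ are intervals. Thus (ii) implies (i).

\subsection{Step 4: A Double Well Forces a Third Symbol}

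This step also holds for any $P_{YZ|X}$. For $p\in(0,1)$ and $q\in[0,1]$, put
\[
D_h(p,q)=h(p)+h'(p)(q-p)-h(q)=\int_p^q(q-t)\,|h''(t)|\,dt,
\]
and define $D_g$ in the same way. At $q\in\{0,1\}$ the integral formula holds by monotone convergence. For $q\neq p$, let $\mu_{p,q}$ be the probability measure with density $|q-t||h''(t)|/D_h(p,q)$ on the open interval between $p$ and $q$. Let $\mu_{p,p}$ be the point mass at $p$. These measures depend on $V$ only.

If $J$ is bounded and continuous on $(0,1)$, then $\int J\,d\mu_{p,q}$ is continuous in each of $p$ and $q$. This follows from dominated convergence when $p\neq q$, and from continuity of $J$ when $p=q$. Define
\[
A(p,q)=\int r\,d\mu_{p,q},\qquad \eta(p)=\max_{0\leq q\leq1}A(p,q).
\]
Then $A=D_g/D_h$ for $q\neq p$, $\eta\geq r$, and $\eta$ is lower semicontinuous. For constant $Z$, $\eta$ is the strong data processing constant of \cite{agkn}. Set
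\[
\chi_p(q)=\eta(p)D_h(p,q)-D_g(p,q).
\]
Then
\begin{equation}
\label{eq:chi}
\chi_p\geq0,\qquad \chi_p(p)=\chi_p'(p)=0,\qquad \chi_p''=|h''|\,\big(\eta(p)-r\big).
\end{equation}

\begin{lemma}
\label{lem:three}
Suppose that $r$ is not constant and that $\chi_p$ has zeros $q_-<p<q_+$. Then $F(R)=\eta(p)R$ for small $R$, and three symbols are needed at small rates.
\end{lemma}

\begin{proof}
The function $r$ is nonnegative, analytic and nonconstant. So $\eta(p)>0$, and by \eqref{eq:chi} there is an interval $(p-\varepsilon,p+\varepsilon)\subset(0,1)$ in which $p$ is the only zero of $\chi_p$. By \eqref{eq:post},
\[
I(U;X|Z)=\E D_h(p,q_U),\qquad
\eta(p)I(U;X|Z)-I(U;Y|Z)=\E\chi_p(q_U)\geq0 .
\]
The representation with posteriors $q_\pm$ has some rate $R_1>0$. Time-sharing it with a constant shows that $F(R)=\eta(p)R$ for $R\leq R_1$. At such a rate, an optimal $U$ must have $I(U;X|Z)=R$ and $\chi_p(q_u)=0$ for all $u$.

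If this $U$ is binary and $R>0$, its two posteriors lie strictly on opposite sides of $p$, and hence outside $(p-\varepsilon,p+\varepsilon)$. Then $R\geq R_2:=\min_\pm D_h(p,p\pm\varepsilon)>0$. Take $R_0=\min(R_1,R_2)$.
\end{proof}

Say that a bounded continuous $J:\R\to\R$ has a \emph{double well} if, for some $\theta_0$,
\begin{equation}
\label{eq:well}
\inf_{\theta<\theta_0}J(\theta)=\inf_{\theta>\theta_0}J(\theta)<J(\theta_0).
\end{equation}

\begin{lemma}
\label{lem:well}
Fix $V$ and a function $J$ with a double well. There is $\varepsilon_0>0$ with the following property. If a target satisfies $\sup|(c-r)/c'-J|<\varepsilon_0$ for some $c\in\R$ and $c'>0$, then for some $p$ three symbols are needed at small rates.
\end{lemma}

\begin{proof}
Read $J$ as a function on $(0,1)$, and let $p_0$ correspond to $\theta_0$. Every $\mu_{p_0,q}$ gives positive mass to every neighborhood of $p_0$, so $\int J\,d\mu_{p_0,q}>\inf J$. By compactness and \eqref{eq:well}, there are $p_1<p_0<p_2$ in $(0,1)$ with
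\[
\max\{J(p_1),J(p_2)\}<\min_{0\leq q\leq1}\int J\,d\mu_{p_0,q}.
\]
Let $\varepsilon_0$ be half the difference of the two sides. The strict inequality then holds for $(c-r)/c'$ in place of $J$, and it reads
\[
\eta(p_0)<\min\{r(p_1),r(p_2)\}.
\]
Since $r\leq\eta$, it follows that $r$ is not constant, and that the minimum of $\eta$ on $[p_1,p_2]$ is attained at an interior point $p$. We show that Lemma~\ref{lem:three} applies at this $p$.

Suppose that $\chi_p>0$ on $(p,1]$. By \eqref{eq:chi} and analyticity, $\chi_p''>0$ on some interval $(p,p+\varepsilon]$. For $p'\in(p,p+\varepsilon)$, let $T$ be the tangent line to $\chi_p$ at $p'$. We compare $T$ with $\chi_p$ on three sets.
\begin{itemize}
\item On $[p,p+\varepsilon]\setminus\{p'\}$, strict convexity gives $T<\chi_p$.
\item On $[0,p]$, we have $T\leq T(p)<0\leq\chi_p$, because $T$ has positive slope.
\item On $[p+\varepsilon,1]$, $\chi_p$ has a positive minimum, while $T\to0$ uniformly as $p'\downarrow p$.
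\end{itemize}
So for $p'$ close to $p$ and all $q\neq p'$,
\[
\eta(p)D_h(p',q)-D_g(p',q)=\chi_p(q)-T(q)>0 .
\]
Also $r(p')<\eta(p)$, since $\chi_p''(p')>0$. Thus $A(p',q)<\eta(p)$ for every $q$, and $\eta(p')<\eta(p)$. This contradicts the choice of $p$. Hence $\chi_p$ has a zero in $(p,1]$. The mirror argument gives a zero in $[0,p)$.
\end{proof}

\subsection{Step 5: Weak Targets}

Assume that no prior and no $W$ with $|\mathcal Y|\leq3$ need three symbols at small rates. This holds in particular under (i). We deduce (ii). For $\zeta\in\R$, let
\[
J_\zeta=b-\zeta a,
\]
which is bounded and analytic by Lemma~\ref{lem:m}.

We first show that no $J_\zeta$ has a double well. For small $\varepsilon>0$, define a target on $\{+,-,*\}$ by
\[
W(\pm|x)=c_\varepsilon\big(1\pm\tfrac12\zeta\varepsilon\big)\,e^{\pm(2x-1)\varepsilon/2}.
\]
Here $c_\varepsilon>0$ is chosen so that $\max_x\{W(+|x)+W(-|x)\}=1$, and the letter $*$ takes the remaining mass. This letter is impossible under at least one input. So $B_W$ consists of the masses $c_\varepsilon(1\pm\frac12\zeta\varepsilon)$ at $\pm\varepsilon$. By \eqref{eq:r} and \eqref{eq:taylor},
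\[
\frac{1-2c_\varepsilon-r}{c_\varepsilon\varepsilon^2}=J_\zeta+O(\varepsilon)\quad\text{uniformly on }\R .
\]
By Lemma~\ref{lem:well}, a double well of $J_\zeta$ would contradict our assumption.

Next, $J_\zeta$ is not constant. Otherwise $m''+\zeta m'=cm$ for a constant $c$, and since $m,m',m''$ are integrable, taking Fourier transforms would give $m=0$. It follows that $J_\zeta$ has at most one global minimizer. Indeed, between two of them, analyticity would provide a point satisfying \eqref{eq:well}.

Now fix any $\theta_0\in\R$, and consider the continuous function
\[
\Delta(\zeta)=\inf_{\theta<\theta_0}J_\zeta(\theta)-\inf_{\theta>\theta_0}J_\zeta(\theta).
\]
By Lemma~\ref{lem:m},
\[
\lim_{\zeta\to+\infty}\frac{\Delta(\zeta)}{|\zeta|}=\frac12-\sup_{\theta<\theta_0}a>0,
\qquad
\lim_{\zeta\to-\infty}\frac{\Delta(\zeta)}{|\zeta|}=-\frac12-\inf_{\theta>\theta_0}a<0 .
\]
So $\Delta(\zeta)=0$ for some $\zeta$. As $J_\zeta$ has no double well, $\theta_0$ is a global minimizer of $J_\zeta$, and hence the only one. We have shown that for each $\theta_0$ there is $\zeta$ with
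\begin{equation}
\label{eq:support}
b(\theta)>b(\theta_0)+\zeta\,\big(a(\theta)-a(\theta_0)\big)\qquad\text{for all }\theta\neq\theta_0 .
\end{equation}
If $a(\theta_1)=a(\theta_2)$ with $\theta_1\neq\theta_2$, then \eqref{eq:support} gives both $b(\theta_1)>b(\theta_2)$ and the reverse. So $a$ is injective, and its limits show that it is strictly increasing. Write $b=\Phi(a)$. By \eqref{eq:support}, $\Phi$ has a supporting line from below at every point, so it is convex.

Thus (i) implies (ii). The contrapositive of what we proved is the last assertion of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:examples}}
\label{sec:examples}

\subsection{Part (a): Bounded Likelihood Ratios}

We verify \eqref{eq:hankel}. Its signs are unchanged if $m$ is replaced by
\[
M(x)=2m(2x)=\int\sech(x+\ell/2)\,B_V(d\ell).
\]
Fix $x$. By hypothesis, there is $y_0$ such that $y=x+\ell/2$ satisfies $|y-y_0|\leq\log\varphi$ on the support of $B_V$. Put $t=\tanh y$ and $\tau=\tanh y_0$. Since $\sinh(\log\varphi)=\frac12$,
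\begin{equation}
\label{eq:golden}
|t-\tau|=\frac{|\sinh(y-y_0)|}{\cosh y\,\cosh y_0}\leq\frac12\sqrt{1-t^2}.
\end{equation}
For $j=0,\dots,4$, the ratios $P_j=\sech^{(j)}(y)/\sech y$ are
\[
1,\qquad -t,\qquad 2t^2-1,\qquad 5t-6t^3,\qquad 5-28t^2+24t^4 .
\]
Let $Q_y(\xi)=\sum_{i,j=0}^2P_{i+j}\,\xi_i\xi_j$. Expanding gives, for all real $\alpha,\beta$,
\begin{align*}
Q_y(\tau,1,0)&=(t-\tau)^2-(1-t^2),\\
Q_y(\alpha,4\tau\beta,\beta)&=\big(\alpha+\beta(2t^2-1-4\tau t)\big)^2
+4\beta^2(1-t^2)\big[1-t^2-4(t-\tau)^2\big].
\end{align*}
By \eqref{eq:golden}, the first expression is negative and the second is nonnegative. The vectors do not depend on $\ell$, so we may integrate against $\sech y\,B_V(d\ell)$. The quadratic form of $\mathsf H=[M^{(i+j)}(x)]_{i,j=0}^2$ is therefore negative at $(\tau,1,0)$ and nonnegative on a plane.

Hence $\mathsf H$ has one negative and two nonnegative eigenvalues, and $\det\mathsf H\leq0$. Its leading $2\times2$ block has the positive diagonal entry $M(x)$ and a negative direction, so that block has negative determinant. This is \eqref{eq:hankel}, and Lemma~\ref{lem:convex} and Theorem~\ref{thm:main} give (a).

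\subsection{Part (b): Gaussian Noise}

For the channel $G$, we have $\ell=2\sqrt s\,z$ and $\sqrt{v_0v_1}=(2\pi)^{-1/2}e^{-(z^2+s)/2}$. So $B_G=e^{-s/2}\,\mathcal N(0,4s)$. By \eqref{eq:m}, $m_{V\otimes G}$ is a positive multiple of the convolution of $m_V$ with a Gaussian density. If $V$ is binary-preserving, Theorem~\ref{thm:main} and Lemma~\ref{lem:pf} show that $V\otimes G$ is too. Taking $V$ with constant output, which is covered by (a), gives the claim for $G$.

\subsection{Part (c): Two Binary Symmetric Channels}

Write $\rho_Z=\tanh\alpha$, $\rho_Y=\tanh\beta$ and $\rho=\rho_Y\rho_Z$. Then $B_V$ has mass $1/(2\cosh\alpha)$ at each of $\pm2\alpha$, and likewise for $B_W$ with $\beta$. Put
\[
w=\sinh^2(\theta/2),\qquad C=\cosh^2\alpha,\qquad
C_\pm=\cosh^2(\alpha\pm\beta)=C\,\frac{(1\pm\rho)^2}{1-\rho_Y^2}.
\]
Apply the identity
\[
\sech(x+y)+\sech(x-y)=\frac{2\cosh x\cosh y}{\sinh^2x+\cosh^2y}
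\]
with $x=\theta/2$ and $y=\alpha,\ \alpha\pm\beta$. By \eqref{eq:m} and \eqref{eq:r0},
\[
1-r=\sum_\pm\frac{1\pm\rho}{2}\cdot\frac{w+C}{w+C_\pm},
\qquad
-\frac{dr}{dw}=\sum_\pm\frac{1\pm\rho}{2}\cdot\frac{C_\pm-C}{(w+C_\pm)^2}.
\]
Since $C_+>\max(C,C_-)$, the function $-(w+C_-)^2\,dr/dw$ is increasing in $w\geq0$. At $w=0$ it is a positive multiple of
\[
\sum_\pm\frac{(1\pm\rho)^2-(1-\rho_Y^2)}{(1\pm\rho)^3}
=\frac{2\rho_Y^2}{(1-\rho^2)^3}\Big[1-5\rho_Z^2+\rho_Y^2\rho_Z^2(3+\rho_Z^2)\Big].
\]

\paragraph{Case 1: \eqref{eq:bsc} holds.} Then $r$ is nonincreasing in $|\theta|$, and Lemma~\ref{lem:two} applies.

\paragraph{Case 2: \eqref{eq:bsc} fails.} Then $r$ has a strict local minimum at $q=\frac12$. So $A(\frac12,\cdot)$ attains its maximum at some $q\neq\frac12$, and by symmetry also at $1-q$. Both points are zeros of $\chi_{1/2}$, and Lemma~\ref{lem:three} applies.

\medskip
Finally, $\tanh(\log\varphi)=1/\sqrt5$. So a BSC satisfies the hypothesis of (a) exactly when $\rho_Z\leq1/\sqrt5$. For any larger $\rho_Z<1$, inequality \eqref{eq:bsc} fails when $\rho_Y$ is small. \hfill$\blacksquare$

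\section{Discussion and Conclusion}
\label{sec:discussion}

The concavity found in \cite{tangchen} reflects the total positivity of the hyperbolic secant. Side information replaces that function by a mixture of its translates, and two symbols remain enough exactly when the mixture is still $\mathrm{PF}_3$. For finite $\mathcal Z$, the function $e^{-\theta/2}m(\theta)$ is rational in $e^\theta$, so the test \eqref{eq:hankel} amounts to two polynomial inequalities in one variable.

If the target may depend on $Z$ given $X$, the class of admissible channels is much smaller.

\begin{proposition}
\label{prop:dependent}
A binary $U$ is optimal for every $p$, every $P_{Y|XZ}$ and every $R$ if and only if $B_V$ is concentrated at one point, as it is for erasure channels and Z-channels.
\end{proposition}

\begin{proof}
Suppose that $B_V$ is a mass $c$ at $\ell_0$. Then \eqref{eq:r0} gives $1-r=c^{-1}\int k_{\ell-\ell_0}\,B_{V'}(d\ell)$. By Theorem~\ref{thm:examples}(a) and Theorem~\ref{thm:main}, $V$ satisfies (ii). So $r$ is concave in $a$ by Lemma~\ref{lem:convex}, and Lemma~\ref{lem:two} applies.

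Otherwise, choose $\ell_0$ so that $\int e^{(\ell-\ell_0)/2}B_V(d\ell)=\int e^{-(\ell-\ell_0)/2}B_V(d\ell)$. Given $(X,Z)=(x,z)$, let $Y$ be an erasure with probability
\[
e^{((2x-1)\ell_0-|\ell_0|)/2}\,\frac{\min\{v_0(z),v_1(z)\}}{v_x(z)},
\]
and let $Y=X$ otherwise. Then $B_{V'}$ is a mass $c>0$ at $\ell_0$. With $s=1/(1+e^{-\theta-\ell_0})\in(0,1)$,
\[
\frac{c}{1-r}=\frac{m(\theta)}{\sigma(\theta+\ell_0)}
=\int\frac{B_V(d\ell)}{s\,e^{(\ell-\ell_0)/2}+(1-s)\,e^{-(\ell-\ell_0)/2}} .
\]
The right side is strictly convex in $s$, and it has equal finite limits at $s=0$ and $s=1$. So $J=1-r$ has a double well, and Lemma~\ref{lem:well} applies.
\end{proof}

We close with three consequences for conditionally independent observations.

\begin{itemize}[leftmargin=*]
\item \emph{An explicit curve.} Let $V$ be binary-preserving, let $p=\frac12$, and let $h$ and $g$ be invariant under $q\mapsto1-q$. An example is Gaussian side information with a Gaussian or BSC target. In the proof of Lemma~\ref{lem:two} we may start from an optimal $U$ whose posterior law is symmetric, by mixing it with its mirror image. Both cases of that proof then produce a BSC. Since $h$ is increasing and $g$ is nondecreasing on $[0,\frac12]$,
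\[
F\big(h(\tfrac12)-h(q)\big)=g(\tfrac12)-g(q),\qquad 0\leq q\leq\tfrac12 .
\]

\item \emph{Secret keys.} Suppose that the legitimate receiver sees $(Y,Z)$ and the eavesdropper sees $Z$. The one-way key capacity is the maximum of $I(U;Y|Z)$ subject to a bound on the public rate $I(U;X|Y,Z)=I(U;X|Z)-I(U;Y|Z)$ \cite{cn,chou}. Take $p=\frac12$ and two BSCs with crossover probability $0.1$, for which \eqref{eq:bsc} fails. Here $\lambda=\eta(\frac12)$ is an average of $r<1$, so $\lambda<1$, and every $U$ satisfies
\[
I(U;Y|Z)\leq\frac{\lambda}{1-\lambda}\,I(U;X|Y,Z).
\]
By Lemma~\ref{lem:three}, for small $R>0$ the capacity at public rate $(1-\lambda)R$ is $\lambda R$. Any maximizer then has $I(U;X|Z)=R$, so it is optimal in \eqref{eq:F} and has at least three symbols. This is a counterexample to the cardinality bound in \cite[Proposition~5.2(b)]{chou}.

\item \emph{Repeated observations.} Let $V$ be a BSC with correlation $\tanh\alpha\in(0,1)$. The measure $B_{V^{\otimes2n}}$ has masses proportional to $\binom{2n}{n+j}/\binom{2n}{n}$ at the points $4\alpha j$. So a multiple of $m_{V^{\otimes2n}}$ converges pointwise to $\sum_{j\in\mathbb Z}\sigma(\theta+4\alpha j)$. This limit is positive and periodic, and it is not constant because the Fourier transform of $\sigma$ has no zeros. It is therefore not log-concave, so (ii) fails for all large $n$. Thus any sufficiently large even number of BSC observations destroys the property, although Gaussian observations never do.
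\end{itemize}

Our characterization ranges over all priors. We do not know which channels $V$ keep two symbols optimal for all targets and rates at one fixed prior.

\begin{thebibliography}{99}

\bibitem{tishby} N.~Tishby, F.~C.~Pereira and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc.\ 37th Allerton Conference}, 1999, pp.~368--377.

\bibitem{wz76} A.~D.~Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~22, pp.~1--10, 1976.

\bibitem{rahman} M.~S.~Rahman and A.~B.~Wagner, ``Optimality of binning for distributed hypothesis testing,'' arXiv:1101.5984.

\bibitem{ww} H.~S.~Witsenhausen and A.~D.~Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~21, pp.~493--501, 1975.

\bibitem{benger} E.~Benger, S.~Asoodeh and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' arXiv:2305.07000, 2023.

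\bibitem{wz73} A.~D.~Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~19, pp.~769--772, 1973.

\bibitem{chayat} N.~Chayat and S.~Shamai, ``Extension of an entropy property for binary input memoryless symmetric channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~35, pp.~1077--1079, 1989.

\bibitem{tangchen} D.~Tang and J.~Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627, 2026.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~46, pp.~344--366, 2000.

\bibitem{chou} R.~A.~Chou and M.~R.~Bloch, ``Separation of reliability and secrecy in rate-limited secret-key generation,'' arXiv:1210.4482. Numbering refers to the arXiv version.

\bibitem{ru} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

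\bibitem{egk} A.~El~Gamal and Y.-H.~Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{boyd} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\bibitem{weinberger} H.~F.~Weinberger, ``A characterization of the P\'olya frequency functions of order 3,'' \emph{Applicable Analysis}, vol.~15, pp.~53--69, 1983.

\bibitem{agkn} V.~Anantharam, A.~Gohari, S.~Kamath and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.

\end{thebibliography}

\end{document}
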